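# A Short Proof of the Fasano–Roma Condition Number Estimate for Preconditioners Built by Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the preconditioners $M_h^\sharp(a,\delta,D)$, which Fasano and Roma build from $h\le n-1$ steps of a Krylov subspace method applied to a symmetric nonsingular system $Ax=b$ of order $n$. For parameters making the preconditioner positive definite, they bounded the condition number of $M_h^\sharp(a,\delta,D)A$. We obtain the same bound, with the same constant, from one eigenvector equation and the Cauchy–Schwarz inequality. The closed form of the constant, originally the subject of a separate case analysis, comes out of the same argument.

**Keywords:** Preconditioners, indefinite linear systems, condition number, bordered matrices, Krylov subspace methods.

## 1 Introduction

This paper deals with the class of preconditioners $M_h^\sharp(a,\delta,D)$, introduced by Fasano and Roma [4] for a large symmetric system $Ax=b$ with $A$ possibly indefinite. These preconditioners reuse quantities that a Krylov subspace method has already computed. They are thus attractive when several related systems must be solved, as in truncated Newton methods.

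The main result of [5] is its Proposition 3.2, namely the estimate
$$\kappa(M_h^\sharp(a,\delta,D)A)\le \xi_h\,\kappa(N)^2\,\kappa(A).$$
Here $\xi_h$ is an explicit constant, and the matrix $N$ depends on $D$ and on the Krylov basis. The estimate requires $h\le n-1$, $\delta\neq0$, $|a|$ below an explicit threshold, and $A$, $N$ nonsingular.

The difficulty lies in locating the spectrum of a bordered matrix of order $h+1$. In [5] a block factorization and Cauchy's interlacing theorem are used to bound the sum and the product of its extreme eigenvalues. The worst case is then read from a region of the plane. One additional lemma shows that the resulting bounds are real, and another, with three cases, shows that they lie on either side of $1$.

We show directly that every eigenvalue of the bordered matrix, and also the number $1$, satisfies a single quadratic inequality. This replaces all the steps just listed. No result of [4, 5] is used, and their hypothesis that certain eigenvalues do not all coincide is not needed for the estimate.

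The tools are classical. Eliminating one block of an eigenvector to reach a scalar quadratic inequality is the technique of Rusten and Winther [8] for saddle point matrices, and it also underlies the quadratic numerical range [7]. Dembo [3] bounded the extreme eigenvalues of bordered matrices by roots of quadratics. The number $\theta^{1/2}$ below is the strengthened Cauchy–Schwarz constant, which is standard in the analysis of block preconditioners [2, Chapter 9]. Our contribution is the observation that these ideas yield the estimate of [5] in a few lines. Variants of the class were later studied in [1, 6], the report [6] being devoted to the condition number. We have consulted only the abstracts of these two works, so our comparison of proofs refers to [5].

Section 2 recalls the preconditioners, Section 3 contains the proof, and Section 4 draws conclusions. An Appendix, which Section 3 does not use, proves the structural theorem that [5] quotes from [4].

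Throughout, $\|\cdot\|$ is the Euclidean norm, and $\kappa(X)=\|X\|\,\|X^{-1}\|$ for nonsingular $X$. We write $\Lambda[X]$ for the spectrum of $X$, and $X\succ0$ when $X$ is symmetric positive definite. The last column of the identity matrix $I_h$ is $e_h$.

## 2 The class of preconditioners

Let $A\in\mathbb R^{n\times n}$ be symmetric. The Krylov subspace method enters only through the following data.

**Assumption 2.1** *For some $1\le h\le n-1$ we are given $R_h=(u_1\cdots u_h)$ and $u_{h+1}$, with $u_1,\dots,u_{h+1}\in\mathbb R^n$ orthonormal, and a symmetric nonsingular $T_h\in\mathbb R^{h\times h}$, such that*
$$AR_h=R_hT_h+\rho_{h+1}u_{h+1}e_h^T,\qquad \rho_{h+1}\in\mathbb R. \tag{2.1}$$

Let $|T_h|\succ0$ be obtained from the spectral decomposition of $T_h$ by replacing each eigenvalue with its modulus. We denote the eigenvalues of $|T_h|$ by $0<\mu_1\le\dots\le\mu_h$. For $a\in\mathbb R$ and $\delta\ne0$ set
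$$K_h=\begin{pmatrix}\delta^2|T_h| & ae_h\\ ae_h^T&1\end{pmatrix},\qquad \theta=\frac{a^2}{\delta^2}\,e_h^T|T_h|^{-1}e_h .$$
When $K_h$ is nonsingular, the preconditioner of [4, 5] associated with $D\in\mathbb R^{n\times n}$ is
$$M_h^\sharp(a,\delta,D)=D\left[I_n-(R_h\mid u_{h+1})(R_h\mid u_{h+1})^T\right]D^T+(R_h\mid Du_{h+1})\,K_h^{-1}(R_h\mid Du_{h+1})^T .$$

Complete the Krylov basis to an orthogonal matrix $(R_h\mid u_{h+1}\mid R_{n,h+1})$, the last block being absent if $h=n-1$. The term in square brackets equals $R_{n,h+1}R_{n,h+1}^T$. Hence, as in [5], the definition can be written as
$$M_h^\sharp(a,\delta,D)=NW_h^{-1}N^T, \tag{2.2}$$
where
$$N=(R_h\mid Du_{h+1}\mid DR_{n,h+1}),\qquad W_h=\begin{pmatrix}K_h&0\\0&I_{n-h-1}\end{pmatrix}.$$
For $D=I_n$ the matrix $N$ is orthogonal.

## 3 On the condition number of the preconditioned matrix

We begin with the only lemma we need.

**Lemma 3.1** *Let $C\succ0$ be of order $h$, let $g\in\mathbb R^h$, and set*
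$$K=\begin{pmatrix}C&g\\ g^T&1\end{pmatrix},\qquad \theta=g^TC^{-1}g .$$
*For every $\lambda\in\Lambda[K]\cup\{1\}$ there is a number $c\in[\min\Lambda[C],\,\max\Lambda[C]]$ such that*
$$\lambda^2+(1-\theta)c\ \le\ (1+c)\lambda . \tag{3.1}$$

**Proof:** Inequality (3.1) says that $(\lambda-1)(\lambda-c)\le\theta c$, so for $\lambda=1$ any $c$ in the interval will do. For $\lambda\ne1$ take an eigenvector $(x,y)\in\mathbb R^h\times\mathbb R$, so that
$$\lambda x-Cx=yg,\qquad (\lambda-1)y=g^Tx .$$
Since $x=0$ would force $y=0$, we may assume $\|x\|=1$. Then $c=x^TCx$ lies in the stated interval, and the first equation gives $\lambda-c=y\,g^Tx$. By the second equation, and the Cauchy–Schwarz inequality for $C^{-1/2}g$ and $C^{1/2}x$,
$$(\lambda-1)(\lambda-c)=(g^Tx)^2\le (g^TC^{-1}g)(x^TCx)=\theta c. \qquad\square$$

The next statement contains both Proposition 3.2 and Lemma 3.3 of [5].

**Proposition 3.2** *Let Assumption 2.1 hold, let $A$ and $N$ be nonsingular, and suppose*
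$$\delta\neq0,\qquad |a|<|\delta|\,(e_h^T|T_h|^{-1}e_h)^{-1/2}. \tag{3.2}$$
*Define*
$$\gamma_h=1+\delta^2\operatorname{tr}(|T_h|)-\delta^2(h-1)\mu_1,\qquad \sigma_h=\frac{\delta^2\det(|T_h|)\,(1-\theta)}{\mu_h^{h-1}},\qquad t_\pm=\frac{\gamma_h\pm(\gamma_h^2-4\sigma_h)^{1/2}}2 .$$
*Then $t_\pm$ are real, $0<t_-\le1\le t_+$, and*
$$\kappa(M_h^\sharp(a,\delta,D)A)\le\xi_h\,\kappa(N)^2\,\kappa(A),\qquad \xi_h=\frac{\max\{1,t_+\}}{\min\{1,t_-\}}=\frac{t_+}{t_-}\ge1. \tag{3.3}$$
*For $D=I_n$ the bound reduces to $\xi_h\,\kappa(A)$.*

**Proof:** Let $\lambda\in\Lambda[K_h]\cup\{1\}$. Lemma 3.1, with $C=\delta^2|T_h|$ and $g=ae_h$, provides $c\in[\delta^2\mu_1,\delta^2\mu_h]$ satisfying (3.1). Condition (3.2) means $\theta<1$, so (3.1) implies $\lambda>0$. Moreover,
$$\gamma_h=1+\delta^2\mu_h+\delta^2\sum_{i=1}^{h-1}(\mu_i-\mu_1)\ \ge\ 1+c,\qquad 0<\sigma_h=(1-\theta)\,\delta^2\mu_1\prod_{i=2}^h\frac{\mu_i}{\mu_h}\ \le\ (1-\theta)c. \tag{3.4}$$
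Substituting in (3.1) we get
$$\lambda^2-\gamma_h\lambda+\sigma_h\le0 .$$
Thus the roots $t_\pm$ of this quadratic are real, and $t_-\le\lambda\le t_+$. The roots are positive, because their sum $\gamma_h$ and their product $\sigma_h$ are positive.

The interval $[t_-,t_+]$ therefore contains $1$ and all the eigenvalues of the symmetric matrix $W_h$. Hence $W_h\succ0$ and $\kappa(W_h)\le t_+/t_-=\xi_h$. Since $\kappa$ is submultiplicative, (2.2) gives
$$\kappa(M_h^\sharp(a,\delta,D)A)\le\kappa(W_h)\,\kappa(N)^2\,\kappa(A)\le\xi_h\,\kappa(N)^2\,\kappa(A).$$
If $D=I_n$, then $N$ is orthogonal and $\kappa(N)=1$. $\square$

This completes the proof of the main result. The behavior of $\xi_h$ as a function of $a$, described in [5, Lemma 3.4], follows at once.

**Corollary 3.3** *Under the hypotheses of Proposition 3.2, with $T_h$ and $\delta$ fixed, $\xi_h$ is a strictly increasing function of $|a|$. It is therefore smallest at $a=0$, where $\sigma_h=\delta^2\det(|T_h|)/\mu_h^{h-1}$. It tends to $+\infty$ as $|a|$ approaches the threshold in (3.2).*

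**Proof:** As $|a|$ grows to the threshold, $\gamma_h$ stays fixed and $\sigma_h$ decreases strictly to $0$. Thus $t_+\ge1$ increases, and the claims follow from $\xi_h=t_+^2/\sigma_h$. $\square$

**Remark 3.1** In [5] it is also assumed that $\mu_1<\mu_h$. In that case the roots $t_\pm$ are distinct, since the expressions in (3.4) give
$$\gamma_h^2\ge(1+\delta^2\mu_h)^2\ge4\delta^2\mu_h>4\delta^2\mu_1\ge4\sigma_h .$$

**Remark 3.2** The proof also shows where $\xi_h$ can be pessimistic. Under the hypotheses of Proposition 3.2, dropping either term on the left of (3.1) yields $(1-\theta)c/(1+c)\le\lambda\le1+c$. Hence the bound in (3.3) remains true with $\xi_h$ replaced by
$$\eta_h=\frac{1+\delta^2\mu_h}{1-\theta}\left(1+\frac1{\delta^2\mu_1}\right).$$
On the other hand,
$$\xi_h=\frac{t_+^2}{\sigma_h}\ge\frac{\gamma_h^2}{4\sigma_h}\ge\frac{\delta^2\mu_h}{\sigma_h}=\frac1{1-\theta}\prod_{i=1}^h\frac{\mu_h}{\mu_i}.$$
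For instance, take $a=0$, $\delta=1$, $h\ge2$, and $\mu_1,\dots,\mu_h$ equally spaced from $1$ to $2$. At least half of them are at most $3/2$, so $\xi_h\ge(4/3)^{h/2}$, whereas $\eta_h=6$. This growth with $h$ is introduced by the relaxation (3.4), which serves only to recover the constant of [5].

## 4 Conclusions

For $A$ and $N$ nonsingular, $h\le n-1$ and parameters satisfying (3.2), the condition number estimate of [5] follows from the scalar inequality (3.1). So do the closed form of its constant and its monotonicity in $|a|$. Section 3 never uses the Krylov relation (2.1). The same proof therefore applies when $|T_h|$ is replaced by any positive definite matrix of order $h$.

## Appendix: Structural properties of the class

For completeness we prove the properties listed in [5, Theorem 2.1], whose proof is there deferred to [4]. For item *d)*, the count stated in [5] is $h-3$ in general and $h-2$ when $a=0$.

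**Theorem A.1** *Let Assumption 2.1 hold, with $\delta\ne0$, $\theta\ne1$ and $N$ nonsingular.*

*a) $M_h^\sharp(a,\delta,D)$ is symmetric and nonsingular, and $\det M_h^\sharp(a,\delta,I_n)=\left[\delta^{2h}\det(|T_h|)(1-\theta)\right]^{-1}$.*

*b) $M_h^\sharp(a,1,I_n)$ is the inverse of*
$$M_h=I_n-R_hR_h^T+R_h|T_h|R_h^T+a\,(u_hu_{h+1}^T+u_{h+1}u_h^T).$$

*c) $\Lambda[M_h^\sharp(a,\delta,I_n)]=\Lambda[K_h^{-1}]\cup\Lambda[I_{n-h-1}]$. If (3.2) holds, then $M_h^\sharp(a,\delta,D)\succ0$.*

*d) At least $h-2$ singular values of $M_h^\sharp(a,\delta,I_n)A$ equal $1/\delta^2$.*

*For $h=n$, assume instead that $AR_n=R_nT_n$, with $R_n$ orthogonal and $T_n$ symmetric and nonsingular. Set $M_n=R_n|T_n|R_n^T$ and $M_n^\sharp=R_n|T_n|^{-1}R_n^T$. Then:*

*e) $M_n^\sharp=M_n^{-1}\succ0$, $\det M_n^\sharp=\det(|T_n|^{-1})$, $\Lambda[M_n]=\Lambda[|T_n|]$, and $\Lambda[M_n^\sharp A]=\Lambda[AM_n^\sharp]\subseteq\{-1,+1\}$.*

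**Proof:** Schur's determinant formula gives $\det W_h=\delta^{2h}\det(|T_h|)(1-\theta)\neq0$. Under (3.2), Lemma 3.1 gives $W_h\succ0$. Items *a)* and *c)* now follow from (2.2), since $N$ is nonsingular, and orthogonal when $D=I_n$.

Let $D=I_n$, $M=M_h^\sharp(a,\delta,I_n)$ and $P=M^{-1}=NW_hN^T$. Expanding the product,
$$P=I_n-R_hR_h^T+\delta^2R_h|T_h|R_h^T+a\,(u_hu_{h+1}^T+u_{h+1}u_h^T),$$
which for $\delta=1$ is item *b)*. It also gives
$$PR_h=\delta^2R_h|T_h|+a\,u_{h+1}e_h^T. \tag{A.1}$$

Take $x\in\mathbb R^h$ with $e_h^Tx=0$. Applying each of (2.1) and (A.1) twice, and using $|T_h|^2=T_h^2$, we find
$$A^2R_hx=R_hT_h^2x+\rho_{h+1}(e_h^TT_hx)\,u_{h+1},\qquad P^2R_hx=\delta^4R_hT_h^2x+a\delta^2(e_h^T|T_h|x)\,u_{h+1}.$$
Thus $A^2-\delta^{-4}P^2$ maps a subspace of dimension $h-1$ into the line spanned by $u_{h+1}$, so its kernel has dimension at least $h-2$. Since $M$ is nonsingular, the same holds for the kernel of
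$$M(A^2-\delta^{-4}P^2)M=(MA)(MA)^T-\delta^{-4}I_n ,$$
which proves *d)*.

Finally, for $h=n$ the orthogonal similarity by $R_n$ takes $A$, $M_n$, $M_n^\sharp$ to $T_n$, $|T_n|$, $|T_n|^{-1}$. Item *e)* follows, because $|T_n|^{-1}T_n=T_n|T_n|^{-1}$ has as eigenvalues the signs of the eigenvalues of $T_n$. $\square$
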